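\documentclass[a4paper,11pt]{article}
\usepackage[hscale=0.72,centering]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\EQ}{\mathbb{E}_{\mathbb{Q}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{2-SAT thresholds for independent clauses with sign mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mossel and Sen located the satisfiability threshold of a random 2-SAT formula
in which the probability of a clause depends on its number of positive
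literals. We consider independent clauses, each with a probability of its own.
We assume a sign mixing condition, which is a quantitative form of their
nondegeneracy assumption, but no symmetry, limiting kernel, expansion or degree
bound. Let $\rho$ be the largest eigenvalue of the expected implication matrix,
and let $\sigma$ be an explicit quartic sum of the clause probabilities. The
formula is unsatisfiable with probability $O(\sigma/(1-\rho)^3)$ if $\rho<1$,
and satisfiable with probability at most $\exp(-c(\rho-1)^3/\sigma)$ if
$\rho>1$. The constants depend only on the mixing parameter. Hence the
threshold is at $\rho=1$ whenever $\sigma\to0$, and we show that $\sigma\to0$
is necessary for satisfiability with high probability. We also bound the
logarithm of the satisfiability probability in terms of a multi-type branching
process. For clause probabilities at most $1/2$, the upper and lower bounds
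agree up to constant factors and a factor $1+\eps$ in the density.
\end{abstract}

\section{Introduction}

\subsection{Background}

A random 2-SAT formula on $n$ variables, with each clause present independently
with probability $\alpha/2n$, passes from satisfiable to unsatisfiable at
$\alpha=1$ \cite{CR92,Goe96,Veg01}. Bollob\'as, Borgs, Chayes, Kim and Wilson
\cite{BBCKW} found how fast this happens. For $n^{-1/3}\ll\eps\ll1$, the
formula is unsatisfiable with probability $\Theta(1/(n\eps^3))$ at
$\alpha=1-\eps$, and satisfiable with probability $\exp(-\Theta(n\eps^3))$ at
$\alpha=1+\eps$. Mizgerd, Perkins and Wang \cite{MPW25} proved a bipartite
analogue, and Ravelomanana \cite{Rav26} has determined the limiting probability
inside the window for the standard model.

Our starting point is the theorem of Mossel and Sen \cite{MS08}. In their model
a clause with $i$ positive literals has probability $\alpha_i/2n$. They show
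that if $\alpha_0\alpha_2>0$, the threshold is the point where
$\frac12(\alpha_1+\sqrt{\alpha_0\alpha_2})$, the largest eigenvalue of a
$2\times2$ branching matrix, equals one. Hladk\'y and Savick\'y \cite{HS25}
extended this kind of spectral criterion to formulas whose variables have
independent random types, with clause probabilities given by a fixed kernel
divided by $2n$. In another direction, Friedrich and Rothenberger \cite{FR19}
draw the two variables of a clause from an arbitrary distribution and choose
the signs uniformly. They decide when the threshold is sharp, and trace the
coarse cases to unsatisfiable subformulas with four clauses. Formulas with
prescribed literal degrees were treated by Cooper, Frieze and Sorkin
\cite{CFS07}.

All these models are of mean-field type: the clause probabilities come from a
fixed kernel or have a product form. This is what allows one to count long
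paths, or to follow a branching process until it is large enough to produce a
contradiction. In the current paper we remove that structure. The clause
probabilities form a general $2n\times2n$ array, subject to a condition on the
signs which plays the role of $\alpha_0\alpha_2>0$. We prove that the spectral
criterion persists, with the error bounds of \cite{BBCKW}, once $n$ is replaced
by an explicit effective number of variables. For example, put each of the four
clauses on each edge of a graph $G$ with probability $t$. The threshold in $t$
is sharp exactly when $\sum_x\deg(x)^2=o(\lambda_1(G)^4)$, and it is then at
$1/(2\lambda_1(G))$. For $d$-regular graphs the condition reads $d\gg\sqrt n$,
whatever the geometry of the graph. This may be compared with the percolation
threshold $1/\lambda_1$ of dense graphs \cite{BBCR}.

On a general array, an exploration of the implications may run into itself
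after a few steps. We therefore do not couple it with a branching process.
Instead we condition on satisfiability, add a few random unit clauses, and
prove differential inequalities for the logarithm of the satisfiability
probability. The survival probabilities of the branching process enter as
weights in these inequalities.

The general plan of adding an external field and integrating differential
inequalities is that of Aizenman and Barsky \cite{AB87} for percolation, and we
compare partial derivatives in the manner of Aizenman and Grimmett \cite{AG91}.
The link between forced literals and the decay of the satisfiability
probability is central to \cite{BBCKW}. Fixed literals and random unit clauses
in standard 2-SAT also appear in \cite{BS25,Rav26}.

\subsection{Definitions and statements of main results}

There are $n$ boolean variables and $2n$ literals. We write $\bar u$ for the
complement of a literal $u$ and $\var(u)$ for its variable. Literals on
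different variables are \emph{strongly distinct}. An \emph{array} is a
symmetric matrix $p=(p_{uv})$ indexed by the literals, with entries in $[0,1]$
and with $p_{uv}=0$ when $\var(u)=\var(v)$. The random formula $F_p$ contains
each clause $u\vee v$ independently with probability $p_{uv}$. We abbreviate
satisfiable and unsatisfiable to SAT and UNSAT. Inequalities between vectors or
matrices are entrywise, and $\|\cdot\|$ is the Euclidean norm or its operator
norm.

The clause $\bar u\vee v$ says that $u$ implies $v$. Accordingly the
\emph{branching matrix} is
\[
M_{uv}=p_{\bar uv},\qquad\text{so that}\quad M_{uv}=M_{\bar v\bar u}.
\]
Let $\rho=\rho(p)$ be its spectral radius, which is also its largest real
eigenvalue. Put
\[
\ell_u=\sum_v p_{uv}^2,\qquad \sigma=\sigma(p)=\sum_u\ell_u^2 .
\]
In the standard model $\sigma$ is of order $1/n$, and in general $1/\sigma$ is
the effective number of variables.

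Let $d_u=\sum_v(p_{uv}+p_{\bar uv})$ be the expected number of clauses on
$\var(u)$, and let $D$ be the diagonal matrix with entries $D_u=1/(2d_u+8)$.
The row sums of $DM$ are at most $1/2$, so the series
\[
\widehat M=M+MDM+MDMDM+\cdots
\]
converges. It is a discounted count of chains of implications. Finally, let
$p^*_{uv}=\max(p_{uv},p_{\bar uv},p_{u\bar v},p_{\bar u\bar v})$.

\begin{definition}
Let $0<\kappa\le1$. The array $p$ is \emph{$\kappa$-mixing} if
$\widehat M\ge\kappa p^*$.
\end{definition}

Thus if one clause on two variables is likely, each of the other three must be
comparably likely, either directly or through a chain. The simplest sufficient
condition is $p\ge\kappa p^*$, in which case we call $p$
\emph{$\kappa$-balanced}. This says nothing about how the probabilities vary
from one pair of variables to another. Allowing chains lets us include the
model of \cite{MS08} with $\alpha_1=0$.

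\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold for every
$n$ and every $\kappa$-mixing array $p$.
\begin{enumerate}
\item[(a)] If $\rho<1$, then
$\displaystyle\prob(F_p\text{ is UNSAT})\le
\frac{C\sigma}{\kappa^3(1-\rho)^3}$.
\item[(b)] If $\rho>1$, then
$\displaystyle\prob(F_p\text{ is SAT})\le
\exp\Big(-\frac{c\kappa^{14}(\rho-1)^3}{\sigma}\Big)$.
\item[(c)] For every value of $\rho$,
$\prob(F_p\text{ is SAT})\le\exp\big(-c\kappa^4\min(\sigma,\sqrt\sigma)\big)$.
\end{enumerate}
\end{theorem}

Consider a sequence of arrays with $\kappa$ fixed. If $\sigma\to0$, the
transition takes place within $|\rho-1|=O(\sigma^{1/3})$. If $\rho$ stays away
from $1$, the formula is satisfiable with probability tending to one \emph{if
and only if} $\sigma\to0$ and eventually $\rho<1$.

The eigenvalue sees only the most supercritical part of the array. A finer
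description comes from the branching process in which an individual of type $u$
has independent Poisson$(M_{uv})$ numbers of children of each type $v$. Let
$\theta_u$ be its survival probability from one individual of type $u$, let
$y=M\theta$, and put
\[
\Xi(p)=\sum_u\theta_u\theta_{\bar u}\,y_u,\qquad
T(p)=\sum_u\min(\ell_u,\ell_u^2).
\]

\begin{theorem}\label{thm:rate}
Let $p$ be $\kappa$-mixing. Then, with an absolute constant $c>0$,
\[
-\log\prob(F_p\text{ is SAT})\ge c\kappa^9\big(\Xi(p)+T(p)\big).
\]
If moreover all $p_{uv}\le1/2$ and $0<\eps\le1$, then
\[
-\log\prob(F_p\text{ is SAT})\le
C_{\kappa,\eps}\big(\Xi((1+\eps)p)+T(p)\big),
\]
where $C_{\kappa,\eps}$ depends only on $\kappa$ and $\eps$.
\end{theorem}

We give three applications. The first is the model of \cite{MS08}, where the
supercritical bound obtained was $\exp(-\Omega(\sqrt n))$ for fixed parameters.

\begin{corollary}\label{cor:ms}
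Fix $K\ge1$. Let a clause with $i$ positive literals have probability
$\alpha_i/2n$, where $\alpha_0,\alpha_2\in[1/K,K]$ and $\alpha_1\in[0,K]$ may
depend on $n$. Then $\rho=\frac12(1-\frac1n)(\alpha_1+\sqrt{\alpha_0\alpha_2})$.
For $n\ge\max(3,K)$, the formula is UNSAT with probability at most
$C_K/(n(1-\rho)^3)$ if $\rho<1$, and SAT with probability at most
$\exp(-c_Kn(\rho-1)^3)$ if $\rho>1$.
\end{corollary}

The second is a dichotomy like that of \cite{FR19}, for weights which need not
have product form. The threshold of a family with parameter $t$ is \emph{sharp
at $t_n$} if, for every $\eps\in(0,1)$, the satisfiability probability tends to
one at $(1-\eps)t_n$ and to zero at $(1+\eps)t_n$.

\begin{corollary}\label{cor:sharp}
Fix $\kappa$, let $w=w^{(n)}$ be nonzero $\kappa$-balanced arrays, and let
$p_{uv}=\min(tw_{uv},1)$. The threshold in $t$ is sharp if and only if
$\sigma(w)=o(\rho(w)^4)$. In that case it is sharp at $1/\rho(w)$.
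\end{corollary}

If $w_{uv}$ is the indicator that $\var(u)$ and $\var(v)$ are adjacent in $G$,
then $\rho(w)=2\lambda_1(G)$ and $\sigma(w)=8\sum_x\deg(x)^2$. This gives the
example stated earlier.

The theorem of \cite{HS25} allows kernels which are not mixing, so it is not a
special case of Theorem~\ref{thm:main}. Our method nevertheless gives an
exponential bound for bounded kernels in that model. Give the variables
independent types from a probability space $\mathcal S$. A literal $u$ then has
a type $\xi_u$ in $\Omega=\mathcal S\times\{+,-\}$, which we equip with the
product probability measure, uniform on signs. A bar on a type reverses its
sign.

\begin{corollary}\label{cor:kernel}
Let $p_{uv}=W(\xi_u,\xi_v)/2n$ for strongly distinct $u,v$, where $W\ge0$ is a
fixed bounded symmetric measurable function. Suppose that
$\Omega_0\subseteq\Omega$ is measurable and closed under sign reversal, and let
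$K(\xi,\zeta)=W(\bar\xi,\zeta)$ on $\Omega_0^2$. If the integral operator $K$
has spectral radius greater than one, and the sum of its iterated kernels is
almost everywhere positive on $\Omega_0^2$, then the formula is SAT with
probability $\exp(-\Omega(n))$.
\end{corollary}

\begin{remark}
Some quantitative assumption on the signs is needed. Take $\alpha_1=4$ and
$\alpha_0=\alpha_2=n^{-2}$ in the model of \cite{MS08}. Every clause has
positive probability, $\rho\to2$ and $\sigma\to0$, yet with high probability
the all-true assignment is a solution. By \cite{BBCKW}, parts (a) and (b) of
Theorem~\ref{thm:main} have the right order in the standard model when
$n^{-1/3}\ll|\rho-1|\ll1$. We do not claim that the powers of $\kappa$ are best
possible, or that every array has a window as wide as $\sigma^{1/3}$.
\end{remark}

\section{The implication digraph and forced literals}

We shall need formulas with repeated clauses and with unit clauses. We write
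$F-C$ for $F$ with one copy of the clause $C$ removed. The \emph{implication
digraph} has the literals as vertices, and edges $\bar u\to v$ and
$\bar v\to u$ for each clause $u\vee v$. The following criterion is from
\cite{APT79}.

\begin{lemma}\label{lem:apt}
A formula of 2-clauses is UNSAT if and only if, for some literal $u$, there are
directed paths from $u$ to $\bar u$ and from $\bar u$ to $u$.
\end{lemma}

For a satisfiable formula $F$, the \emph{backbone} $B=B(F)$ is the set of
literals which are true in every solution. A literal $v$ is \emph{frozen} if
$v\in B$ or $\bar v\in B$, and \emph{free} otherwise. Let $R=R(F)\subseteq B$
be the set of literals reachable from a unit clause by a directed path,
possibly of length zero.

\begin{lemma}\label{lem:pivot}
Let $F$ be satisfiable, and consider the copies $C$ of clauses of $F$ which
contain the literal $v$.
\begin{enumerate}
\item[(i)] If $v\in R(F)$, at most one of them has $v\notin R(F-C)$.
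\item[(ii)] If $v\in B(F)$, at most two of them have $v\notin B(F-C)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take a shortest path from a unit clause to $v$. It avoids $\bar v$, since
$F$ is satisfiable. Hence exactly one of the clauses used, counting the unit
clause, contains $v$. Removing any other copy containing $v$ leaves this
derivation intact.

(ii) We use the closure of 2-SAT solutions under majority \cite{Sch78}. Suppose
$C_1,C_2,C_3$ are three such copies. Choose a solution of each $F-C_i$ with $v$
false, and take the coordinatewise majority of the three. A clause satisfied by
all three assignments has a literal which is true in two of them, so the
majority satisfies it. Each $C_i$ is satisfied by two of the assignments,
necessarily through its literal other than $v$, so the majority satisfies $C_i$
too. This is a solution of $F$ with $v$ false, a contradiction.
\end{proof}

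The next lemma lets us compare a literal with its complement.

\begin{lemma}\label{lem:harnack}
Let $f\ge0$ satisfy $DMf\le f/2$. Then $D\widehat Mf\le f$. If $p$ is
$\kappa$-mixing, then also $(Mf)_{\bar u}\ge\frac\kappa2(Mf)_u$ for all $u$.
\end{lemma}

\begin{proof}
Since $(DM)^jf\le2^{-j}f$, we have $\widehat Mf\le2Mf$, which gives the first
claim. Under mixing,
$2(Mf)_{\bar u}\ge(\widehat Mf)_{\bar u}\ge\kappa(p^*f)_{\bar u}
\ge\kappa(Mf)_u$.
\end{proof}

\section{Proof of Theorem \ref{thm:main} part (a)}

We use a first moment argument, based on the bicycles of \cite{CR92} and the
hooked chains of \cite{MS08}. A small refinement is needed, because the
expected number of triples of clauses on the same two variables is not
$O(\sigma)$.

\begin{definition}
An \emph{obstruction} is either the set of all four clauses on two variables,
or the set of clauses of a path $w_0\to w_1\to\cdots\to w_{s+1}$ such that
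$s\ge3$, the literals $w_1,\dots,w_s$ are strongly distinct, $w_0=\bar w_i$ for
some $2\le i\le s$, and $\var(w_{s+1})=\var(w_j)$ for some $1\le j<s$.
\end{definition}

The $s+1$ clauses of such a path are distinct, even when $s=2$. Indeed the
first contains none of $\bar w_1,\dots,\bar w_s$, the clause
$\bar w_k\vee w_{k+1}$ with $1\le k<s$ contains only $\bar w_k$ among them, and
the last contains $\bar w_s$.

\begin{lemma}\label{lem:obs}
Every unsatisfiable formula of 2-clauses contains an obstruction.
\end{lemma}

\begin{proof}
Pass to a minimal unsatisfiable subformula $G$. Every variable of $G$ occurs
with both signs, so each of its literals has an outgoing edge. By
Lemma~\ref{lem:apt} there is a path from some literal to its complement. A
shortest one, $\bar w_i\to w_1\to\cdots\to w_i$, has $i\ge2$ and
$w_1,\dots,w_i$ strongly distinct. Extend it along outgoing edges until a
variable is repeated. This gives an obstruction unless $s=2$.

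If $s=2$, then $G$ has three clauses on two variables, which we may write as
$a\vee b$, $a\vee\bar b$ and $\bar a\vee b$. If $\bar a\vee\bar b$ is also in
$G$, we are done. Otherwise, by minimality, the clauses avoiding these two
variables have a common solution. So making $a$ and $b$ true cannot satisfy all
the other clauses. Hence, after possibly exchanging $a$ and $b$, there is a
clause $\bar a\vee z$ with $z$ on a third variable. Extending
$\bar a\to b\to a\to z$ as before gives an obstruction.
\end{proof}

\begin{lemma}\label{lem:count}
Let $p$ be any array with $\rho<1$, and let $L=\|(I-M)^{-1}\|$. The expected
number of obstructions in $F_p$ is at most $113L^3\sigma$.
\end{lemma}

\begin{proof}
Note that $L\ge1$. Row $u$ of $M$ has norm $\sqrt{\ell_{\bar u}}$ and column
$v$ has norm $\sqrt{\ell_v}$. Hence
\begin{equation}\label{eq:long}
\sum_{k\ge2}(M^k)_{uv}=\big(M(I-M)^{-1}M\big)_{uv}
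\le L\sqrt{\ell_{\bar u}\ell_v}.
\end{equation}
For variables $x,z$, let $a_{xz}$, $g_{xz}$ and $\Gamma_{xz}$ be the sums of
the four entries with $\var(u)=x$, $\var(v)=z$ in the matrices $M$,
$\sum_{k\ge2}M^k$ and $(I-M)^{-1}$ respectively. These are symmetric in $x,z$,
and $a+g\le\Gamma$. With $m_x=\ell_x+\ell_{\bar x}$ we have
\[
\sum_xm_x^2\le2\sigma,\qquad\sum_za_{xz}^2\le4m_x,\qquad
g_{xz}\le2L\sqrt{m_xm_z},\qquad\|\Gamma\|\le2L.
\]
It follows that both $\sum_{x,z}g_{xx}\Gamma_{xz}g_{zz}$ and
$\sum_{x,z}g_{xz}^2\Gamma_{xz}$ are at most
$4L^2\sum_{x,z}m_x\Gamma_{xz}m_z\le16L^3\sigma$. Also
\[
\sum_{x,z}a_{xz}^2g_{xz}\le L\sum_{x,z}a_{xz}^2(m_x+m_z)\le16L\sigma.
\]

The probability of a path obstruction is the product of the entries of $M$
along it. Cut the path at positions $i$ and $j$, and let $x=\var(w_i)$,
$z=\var(w_j)$. If $i\le j$, the pieces go from $x$ to $x$, from $x$ to $z$ and
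from $z$ to $z$, and the first and last have length at least two. These paths
contribute at most $\sum g_{xx}\Gamma_{xz}g_{zz}\le16L^3\sigma$.

If $j<i$, there are three pieces of positive length between $x$ and $z$. They
do not all have length one, since $s\ge3$. These paths contribute at most
\[
\sum_{x,z}\big((a_{xz}+g_{xz})^3-a_{xz}^3\big)
\le3\sum_{x,z}\big(a_{xz}^2g_{xz}+g_{xz}^2\Gamma_{xz}\big)\le96L^3\sigma .
\]
Finally, by the arithmetic-geometric mean inequality, the sets of four clauses
on two variables contribute at most $\sum_{u,v}p_{uv}^4\le\sigma$.
\end{proof}

The matrix $M$ need not be normal, so $L$ is not determined by $\rho$. We
control it as follows.

\begin{lemma}\label{lem:schur}
Let $p$ be any array. Suppose $0<r<1$, and $f>0$ satisfies $Mf\le rf$ and
$f_{\bar u}\ge\frac\kappa2f_u$ for all $u$. Then $\|M^k\|\le2r^k/\kappa$ for
$k\ge0$. In particular $\rho<1$ and $L\le2/(\kappa(1-r))$.
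\end{lemma}

\begin{proof}
Put $\bar f_u=f_{\bar u}$. The symmetry $M_{uv}=M_{\bar v\bar u}$ gives
$M^{\mathsf T}\bar f\le r\bar f$. Hence $M^kf\le r^kf$ and
$(M^k)^{\mathsf T}f\le(2/\kappa)^2r^kf$. The Schur test bounds $\|M^k\|$ by the
geometric mean of these two factors.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} part (a)]
Let $r=(1+\rho)/2$ and $f=\sum_{k\ge0}r^{-k}M^k\one$. Then $f=\one+Mf/r$, so
$Mf\le rf$ and $DMf\le f/2$. Lemma~\ref{lem:harnack} and the same identity give
$f_{\bar u}\ge\frac\kappa2f_u$. By Lemma~\ref{lem:schur},
$L\le4/(\kappa(1-\rho))$. Now apply Lemmas~\ref{lem:obs} and~\ref{lem:count}.
\end{proof}

\section{The Conditioned Poisson Formula}

\noindent\textbf{Definition and notation.}
Give each unit clause and each 2-clause $C$ an intensity $\lambda_C\ge0$. The
\emph{Poisson formula} $F$ contains $N_C$ copies of $C$, where the $N_C$ are
independent Poisson$(\lambda_C)$ variables. We write $\lambda_{uv}$ for the
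intensity of $u\vee v$, and $h_v$ for that of the unit clause $v$. Put
\[
Z(\lambda)=\prob(F\text{ is SAT})>0,\qquad\Phi=-\log Z .
\]
When only 2-clause intensities are specified, there are no unit clauses. The
function $Z$ is smooth and nonincreasing in each intensity. Since
$1-e^{-s}\le s$,
\begin{equation}\label{eq:dom}
\prob(F_p\text{ is SAT})\le Z(p).
\end{equation}
Let $\Q$ be the law of $F$ conditioned on being satisfiable. Write
\[
b(u)=\Q(u\in B),\qquad b(u,v)=\Q(u,v\in B),\qquad
\gamma_v=\sum_{u\in B}M_{uv}\le d_v .
\]
Here $M$, $D$ and $\widehat M$ always belong to the fixed array $p$, while
$\lambda$ will vary.

\medskip
\noindent\textbf{Adding one clause.}
For bounded $g$, the Poisson distribution satisfies
\begin{equation}\label{eq:poisson}
\frac{\partial}{\partial\lambda_C}\E g(F)=\E[g(F+C)-g(F)],\qquad
\lambda_C\,\E g(F)=\E[N_C\,g(F-C)].
\end{equation}
Adding a clause destroys satisfiability exactly when the complements of all its
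literals lie in the backbone. The first identity therefore gives
\begin{equation}\label{eq:russo}
\frac{\partial\Phi}{\partial\lambda_{uv}}=b(\bar u,\bar v),\qquad
\frac{\partial\Phi}{\partial h_v}=b(\bar v).
\end{equation}
The second identity turns Lemma~\ref{lem:pivot} into two inequalities.

\begin{lemma}\label{lem:insert}
For every literal $v$,
\begin{equation}\label{eq:one}
\EQ\Big[h_v+\sum_{u\in R}\lambda_{\bar uv}\,;\ v\notin R,\ \bar v\notin B\Big]
\le\Q(v\in R).
\end{equation}
If $\lambda_{uw}\ge p_{uw}/2$ for all $u,w$, and $\psi$ is a nonnegative
increasing function of the set $B$, then
\begin{equation}\label{eq:two}
\EQ[\gamma_v\psi\,;\ v\text{ free}]\le4\,\EQ[\psi\,;\ v\in B].
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:poisson}, $Z$ times the left side of \eqref{eq:one} is the
expected number of copies $C$ in $F$ with the following properties. The formula
$F-C$ is satisfiable, $v\notin R(F-C)$, $\bar v\notin B(F-C)$, and $C$ is
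either the unit clause $v$ or a clause $\bar u\vee v$ with $u\in R(F-C)$. If
such a copy exists, then $F-C$ has a solution with $v$ true, so $F$ is
satisfiable, and $v\in R(F)$. By Lemma~\ref{lem:pivot}(i) there is at most one
such copy. This proves \eqref{eq:one}.

Similarly, since $M_{uv}\le2\lambda_{\bar uv}$, $Z$ times the left side of
\eqref{eq:two} is at most $2\,\E\sum_C\psi(B(F-C))$. The sum is over copies
$C=\bar u\vee v$ such that $F-C$ is satisfiable, $u\in B(F-C)$, and $v$ is free
in $F-C$. If there is such a copy, then $F$ is satisfiable, $v\in B(F)$ and
$B(F-C)\subseteq B(F)$. By Lemma~\ref{lem:pivot}(ii) the sum has at most two
terms.
\end{proof}

By \eqref{eq:russo}, the rate at which satisfiability is lost counts potential
edges from $B$ to the complements of its literals. We now show that counting
chains in place of edges changes this rate by a bounded factor.

\begin{lemma}\label{lem:chain}
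Let $p$ be any array, let $\lambda_{uv}\ge p_{uv}/2$ for all $u,v$, and let
$f\ge0$ satisfy $DMf\le f/2$. Then
\[
\sum_{u,v}\widehat M_{uv}f_v\,b(u,\bar v)
\le4\sum_{u,v}M_{uv}f_v\,b(u,\bar v).
\]
\end{lemma}

\begin{proof}
Call the two sums $\widehat H$ and $H$, and put
$\psi_z=\sum_{v:\,\bar v\in B}\widehat M_{zv}f_v$. Then
\[
\widehat H=\sum_z\EQ[\psi_z;\,z\in B],\qquad
H=\sum_zf_z\,\EQ[\gamma_z;\,\bar z\in B].
\]
Since $\widehat M=M+MD\widehat M$, we have
$\widehat H=H+\sum_zD_z\EQ[\gamma_z\psi_z]$. We split the last expectation
according to the state of $z$. On $\{\bar z\in B\}$ we use
$D_z\psi_z\le f_z$, from Lemma~\ref{lem:harnack}. On $\{z\in B\}$ we use
$\gamma_z\le d_z$. When $z$ is free we use \eqref{eq:two}. This gives
\[
\widehat H\le2H+\sum_zD_z(d_z+4)\,\EQ[\psi_z;\,z\in B]
=2H+\tfrac12\widehat H.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:compare}
Let $p$ be any array, and put $\widehat p_{uv}=\widehat M_{\bar uv}$ for
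strongly distinct $u,v$. For $0\le t\le1/2$,
\[
Z(p)\le Z\big((1-t)p+t\widehat p/4\big).
\]
\end{lemma}

\begin{proof}
The matrix $\widehat p$ is symmetric because $D_u=D_{\bar u}$. Along this
segment, \eqref{eq:russo} gives
$d\Phi/dt=\frac12\sum(\widehat p_{uv}/4-p_{uv})\,b(\bar u,\bar v)$, the sum
being over strongly distinct $u,v$. This is at most zero by
Lemma~\ref{lem:chain} with $f=\one$.
\end{proof}

\subsection{Outline of part (b) when the probabilities are all equal}

This subsection is only a guide to Section~\ref{sec:b}, and nothing in it is
used later. Let all 2-clauses have intensity $\alpha/2n$ and all unit clauses
intensity $h$, and put $\beta=|B|/n$. By \eqref{eq:russo},
$\partial_\alpha\Phi$ has order $n\EQ\beta^2$ and $\partial_h\Phi$ equals
$n\EQ\beta$. For $\alpha>1$, the set $R$ sends out more potential implications
than it has elements. By \eqref{eq:one}, the surplus and the supply of unit
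clauses must be offset by implications which land on frozen literals. This
forces $\EQ\beta^2\gtrsim h$, and then $\EQ\beta\lesssim\EQ\beta^2/\sqrt h$.

Now move along $\alpha=1+\eps-t$, $h=(at)^2$, with $a$ a small constant. The
new unit clauses cost less than the removal of 2-clauses gains, and $\Phi$
falls at a rate of order at least $nt^2$. As $\Phi\ge0$, its starting value is
of order at least $n\eps^3$. In the general case each literal moves at its own
speed, which is given by its survival probability.

\subsection{Associated multi-type Branching Process}

The vector $\theta$ is the decreasing limit of the iterates of the monotone map
$f\mapsto1-e^{-Mf}$ started from $\one$. So $\theta_u=1-e^{-y_u}$, and
$\theta\ge f$ whenever $0\le f\le1-e^{-Mf}$. Applying this to small multiples
of an eigenvector, we get
\begin{equation}\label{eq:support}
f\ge0,\quad Mf=rf,\quad r>1\qquad\Longrightarrow\qquad
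\theta_u>0\ \text{ wherever }f_u>0.
\end{equation}
Elementary bounds on the exponential function give
\begin{equation}\label{eq:elem}
\frac{y_u}{1+y_u}\le\theta_u\le\frac{y_u}{1+y_u/2}.
\end{equation}
Since $y_u\le d_u$, the lower bound implies $DM\theta\le\theta/2$. Thus
Lemmas~\ref{lem:harnack} and~\ref{lem:chain} apply to $f=\theta$. If $p$ is
$\kappa$-mixing, the first of them and the concavity of $1-e^{-s}$ give
\begin{equation}\label{eq:theta}
y_{\bar u}\ge\tfrac\kappa2y_u,\qquad\theta_{\bar u}\ge\tfrac\kappa2\theta_u.
\end{equation}

\begin{lemma}\label{lem:spectral}
If $p$ is $\kappa$-mixing and $\rho>1$, then
$\Xi(p)\ge\kappa^5(\rho-1)^3/(864\,\sigma)$.
\end{lemma}

\begin{proof}
We work on the set of literals with $\theta_u>0$. It is closed under
complementation by \eqref{eq:theta}. By \eqref{eq:support}, the restriction of
$M$ to it still has the eigenvalue $\rho$. On this set define the symmetric
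matrix
\[
A_{uv}=\sqrt{\theta_u/\theta_{\bar u}}\;p_{uv}\,\sqrt{\theta_v/\theta_{\bar v}}
\ \le\ \frac2\kappa\,p_{uv}.
\]
The matrix $(A_{\bar uv})$ is similar to the restriction of $M$, so
$r:=\|A\|\ge\rho$. Let $f\ge0$ be a unit vector with $Af=rf$. By
Cauchy--Schwarz, $r^2f_u^2\le4\ell_u/\kappa^2$, and hence
\begin{equation}\label{eq:fourth}
\sum_uf_u^4\le\frac{16\sigma}{\kappa^4r^4}.
\end{equation}

The next step is an inequality of Friedland--Karlin type \cite{FK75}. Put
$\omega_u=\sqrt{\theta_u\theta_{\bar u}}$, so that
$(A\omega)_u/\omega_u=y_{\bar u}/\theta_{\bar u}\le1+y_{\bar u}$. On the
support of $f$, the matrix $P_{uv}=A_{uv}f_v/(rf_u)$ is stochastic with
stationary distribution $(f_u^2)$. By Jensen's inequality,
\[
\log\frac{1+y_{\bar u}}r\ge\log\sum_vP_{uv}\frac{\omega_v/f_v}{\omega_u/f_u}
\ge\sum_vP_{uv}\log\frac{\omega_v}{f_v}-\log\frac{\omega_u}{f_u}.
\]
The right side has mean zero under the stationary distribution. By H\"older's
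inequality and $\sum f_u^2=1$,
\begin{equation}\label{eq:holder}
\log r\le\sum_uf_u^2\log(1+y_{\bar u})
\le\Big(\sum_uf_u^4\Big)^{1/3}\Big(\sum_u\log^3(1+y_u)\Big)^{1/3}.
\end{equation}
For $s\ge0$ we have $\log(1+s)\le3((1+s)^{1/3}-1)\le3s/(1+s)^{2/3}$. So
\eqref{eq:elem} and \eqref{eq:theta} give
\[
\sum_u\log^3(1+y_u)\le27\sum_u\theta_u^2y_u\le54\,\Xi(p)/\kappa .
\]
With \eqref{eq:fourth} and \eqref{eq:holder}, this yields
$r^4\log^3r\le864\,\kappa^{-5}\sigma\,\Xi(p)$. It remains to note that $r\ge1$
and $r\log r\ge r-1\ge\rho-1$.
\end{proof}

\section{Proof of Theorem \ref{thm:main} part (b)}\label{sec:b}

Let $p$ be $\kappa$-mixing and write $\Xi=\Xi(p)$. For $0\le t\le\kappa/12$ and
$0\le\eta\le\kappa/16$, consider the Poisson formula with intensities
\[
\lambda_{uv}=e^{-t(\theta_u+\theta_v)}p_{uv},\qquad
h_u=\eta\sum_vp_{uv}\theta_v\theta_{\bar v}.
\]
Then $\lambda_{uv}\ge p_{uv}/2$. By \eqref{eq:theta},
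$h_u\le\eta y_{\bar u}\le y_u/4$. We regard $\Phi$ as a function of $(t,\eta)$
and put
\[
S=\sum_v\theta_v\,\EQ[\gamma_v;\ v\text{ frozen}],\qquad
Y=\frac{\partial\Phi}{\partial\eta}
=\sum_v\theta_v\theta_{\bar v}\,\EQ\gamma_v ,
\]
where the last equality is \eqref{eq:russo}.

\begin{lemma}\label{lem:diff}
For $t$ and $\eta$ in the above ranges, with $\eta>0$,
\begin{align}
-\frac{\partial\Phi}{\partial t}&\ge\frac{\kappa^2}{18}\,S,\label{eq:d1}\\
Y&\le\sqrt\eta\,\Xi+2S/\sqrt\eta,\label{eq:d2}\\
\eta\,\Xi&\le S+\eta Y.\label{eq:d3}
\end{align}
\end{lemma}

\begin{proof}
Write $S=H+H'$, where
\[
H=\sum_{u,v}M_{uv}\theta_v\,b(u,\bar v),\qquad
H'=\sum_{u,v}M_{uv}\theta_v\,b(u,v).
\]
By \eqref{eq:russo},
$-\partial\Phi/\partial t=\sum_{u,v}\lambda_{\bar uv}\theta_v\,b(u,\bar v)
\ge H/2$. Mixing and \eqref{eq:theta} give
$M_{uv}\theta_v\le2\kappa^{-2}\widehat M_{u\bar v}\theta_{\bar v}$. So
Lemma~\ref{lem:chain} with $f=\theta$ gives $H'\le8H/\kappa^2$. Hence
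$S\le9H/\kappa^2$, and \eqref{eq:d1} follows.

For \eqref{eq:d2}, the part of $Y$ in which $v$ is frozen is at most $S$. When
$v$ is free we use
\[
\theta_v\theta_{\bar v}\gamma_v\le\sqrt\eta\,\theta_v\theta_{\bar v}^2
+\frac{\theta_v\gamma_v^2}{4\sqrt\eta}.
\]
Here $\sum_v\theta_v\theta_{\bar v}^2\le\Xi$, since $\theta\le y$. Also
$\EQ[\gamma_v^2;\,v\text{ free}]\le4\EQ[\gamma_v;\,v\in B]$ by \eqref{eq:two}.
Thus $Y\le S+\sqrt\eta\,\Xi+S/\sqrt\eta$, which implies \eqref{eq:d2}.

For \eqref{eq:d3}, write $r_v=\Q(v\in R)$. Since $R\subseteq B$, inequality
\eqref{eq:one} implies
\begin{equation}\label{eq:balance}
r_v\ge h_v\big(1-r_v-b(\bar v)\big)
+\sum_u\lambda_{\bar uv}\big(r_u-\Q(u\in B,\ v\text{ frozen})\big).
\end{equation}
We sum this with the weights $\phi_v=e^{t\theta_v}\theta_v$. They satisfy
$\lambda_{\bar uv}\phi_v=e^{-t\theta_{\bar u}}M_{uv}\theta_v
\le M_{uv}\theta_v$, so the terms with $v$ frozen add up to at most $S$. By
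\eqref{eq:theta}, $t(\theta_u+\theta_{\bar u})\le\theta_u/4$. Together with
\eqref{eq:elem} this gives
\[
e^{-t(\theta_u+\theta_{\bar u})}y_u\ge y_u-\theta_uy_u/4
\ge\theta_u(1+y_u/4)\ge\theta_u(1+h_u).
\]
Therefore
$\sum_v\lambda_{\bar uv}\phi_v=e^{-t\theta_{\bar u}}y_u\ge\phi_u(1+h_u)$. The
weighted sum of \eqref{eq:balance} now gives
\[
\sum_v\phi_v(1+h_v)r_v\ge\sum_v\phi_vh_v\big(1-b(\bar v)\big)
+\sum_u\phi_u(1+h_u)r_u-S.
\]
The sums involving $r$ cancel. As $\phi_v\ge\theta_v$ and $\theta_v\le1$, we
obtain
\[
S\ge\sum_v\theta_vh_v-\sum_vh_vb(\bar v)=\eta\,\Xi-\eta Y.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:xi}
If $p$ is $\kappa$-mixing, then $Z(p)\le\exp(-10^{-11}\kappa^9\,\Xi(p))$.
\end{lemma}

\begin{proof}
Substitute \eqref{eq:d2} into \eqref{eq:d3} and use $\sqrt\eta\le1/4$. This
gives $\eta\Xi\le\frac14\eta\Xi+\frac32S$. Hence, using \eqref{eq:d2} once
more,
\[
\eta\,\Xi\le2S,\qquad\sqrt\eta\,Y\le4S.
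\]
Let $a=\kappa^2/288$. The curve $\eta=(at)^2$, $0\le t\le\kappa/12$, stays in
the permitted range. Along it, for $t>0$,
\[
\frac{d\Phi}{dt}=\frac{\partial\Phi}{\partial t}+2a\sqrt\eta\,Y
\le-\frac{\kappa^2}{18}S+8aS=-\frac{\kappa^2}{36}S
\le-\frac{\kappa^2a^2t^2}{72}\,\Xi .
\]
Since $\Phi\ge0$ at the end of the curve,
\[
-\log Z(p)=\Phi(0,0)\ge\frac{\kappa^2a^2}{216}\Big(\frac\kappa{12}\Big)^3\Xi
\ge10^{-11}\kappa^9\,\Xi.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} part (b)]
Combine \eqref{eq:dom} with Lemmas~\ref{lem:spectral} and~\ref{lem:xi}.
\end{proof}

\section{Proof of Theorem \ref{thm:main} part (c)}

We look for the unsatisfiable subformula
$(x\vee z)\wedge(x\vee\bar z)\wedge(\bar x\vee z')\wedge(\bar x\vee\bar z')$,
which is also responsible for the coarse thresholds in \cite{FR19}. By
\eqref{eq:dom}, Lemma~\ref{lem:compare} with $t=1/2$, and mixing,
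\[
\prob(F_p\text{ is SAT})\le Z(\kappa p^*/8).
\]
The Poisson formula on the right is the union of independent Poisson formulas
$G_x$, one for each variable $x$. In $G_x$, each of the four clauses on $x$ and
another variable $z$ has intensity $q_{xz}=\kappa p^*_{xz}/16$.

The clauses $x\vee z$ and $x\vee\bar z$ are both in $G_x$ with probability
$(1-e^{-q_{xz}})^2\ge q_{xz}^2/2$. This happens for some $z$ with probability
at least $1-e^{-\mu_x}$, where
\[
\mu_x=\frac12\sum_zq_{xz}^2\ge2^{-10}\kappa^2\max(\ell_x,\ell_{\bar x}).
\]
The same holds independently for $\bar x$. So $G_x$ is SAT with probability at
most $1-(1-e^{-\mu_x})^2$. The function $-\log(1-(1-e^{-\mu})^2)$ is positive
for $\mu>0$, and is asymptotic to $\mu^2$ at zero and to $\mu$ at infinity. It
is therefore at least a constant times $\min(\mu,\mu^2)$. Multiplying over $x$,
we get
\begin{equation}\label{eq:T}
\prob(F_p\text{ is SAT})\le\exp(-c\kappa^4T(p)).
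\end{equation}
Separating the literals with $\ell_u\le1$ from the rest shows that
$\sigma\le T+T^2$. Hence $T\ge\frac12\min(\sigma,\sqrt\sigma)$, and part (c)
follows. \qed

\section{Proof of Theorem \ref{thm:rate}}

The first inequality follows from \eqref{eq:dom}, Lemma~\ref{lem:xi} and
\eqref{eq:T}. For the second, we set aside the literals from which the
branching process is likely to survive, and apply the first moment estimates to
the rest.

The array $(1+\eps)p$ is again $\kappa$-mixing, because multiplying $p$ by
$1+\eps$ does not decrease $DM$. In this section $\theta$, $y$ and $\Xi$ belong
to $(1+\eps)p$, while $M$ and $T$ belong to $p$. Thus $y=(1+\eps)M\theta$. Let
\[
U=\{u:\max(y_u,y_{\bar u})>\eps/2\},
\]
and let $V$ be the set of all other literals. Write $M_V$, $\sigma_V$ and $L_V$
for the quantities $M$, $\sigma$ and $L$ of the array $p$ restricted to $V$.

\begin{lemma}\label{lem:V}
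The matrix $M_V$ has spectral radius less than one. Moreover
$L_V\le8/(\kappa\eps)$ and $\sigma_V\le4T/\kappa^2$.
\end{lemma}

\begin{proof}
Let $r=(1+\eps/2)/(1+\eps)\le1-\eps/4$. By \eqref{eq:elem},
$(M\theta)_u\le r\theta_u$ for $u\in V$. The set
$V_0=\{u:\theta_u=0\}\subseteq V$ is closed under complementation. Since $y=0$
on $V_0$, the matrix $M$ has no positive entry leading out of $V_0$, and by
symmetry none leading into it. By \eqref{eq:support}, its spectral radius on
$V_0$ is at most $1/(1+\eps)<r$.

Hence $f^0=\sum_{k\ge0}r^{-k}M^k\one_{V_0}$ is finite. As in the proof of part
(a), $Mf^0\le rf^0$ and $f^0_{\bar u}\ge\frac\kappa2f^0_u$. So
Lemma~\ref{lem:schur} applies to $M_V$ with the restriction of $\theta+f^0$ to
$V$. It gives the first two claims, and also $\|M_V\|\le2/\kappa$. Each
$\ell_u$ of the restricted array is therefore at most $4/\kappa^2$, which gives
the last claim.
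\end{proof}

\begin{lemma}\label{lem:U}
Let $e_v=\sum_{u\in U}p_{uv}$ and $\delta=\kappa\eps/5$. Then
\[
\sum_{v\in U}e_v\le\frac{\Xi}{\delta^3},\qquad
J:=\sum_{v\in V}e_v^2\le\frac{3\,\Xi}{\kappa\delta^3}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:theta} and \eqref{eq:elem}, $\theta_u\ge\delta$ on $U$. Hence
$\sum_{u\in U}y_u\le\Xi/\delta^2$, and $e_v\le y_{\bar v}/\delta$ for every
$v$. The first bound follows. For $v\in V$ we have
$e_v\le2y_v/(\kappa\delta)\le3\theta_v/(\kappa\delta)$. The second bound
follows, because $\sum_ve_v\theta_v\le\sum_{u\in U}y_{\bar u}$.
\end{proof}

\begin{proof}[Proof of the second inequality in Theorem \ref{thm:rate}]
Say that a clause $a\vee u$ with $a\in V$ and $u\in U$ \emph{pins} $a$. Call
the following sets of clauses \emph{bad}. All paths are within $V$.
\begin{enumerate}
\item A single clause with both literals in $U$.
\item An obstruction within $V$.
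\item Clauses pinning $a$ and $a'$, together with a path of strongly distinct
literals from $a$ to $\bar a'$, possibly of length zero.
\item A clause pinning $a$, together with a path
$a=w_0\to\cdots\to w_s\to\bar w_j$, where $w_0,\dots,w_s$ are strongly distinct
and $0\le j<s$.
\end{enumerate}

Suppose $F_p$ contains no bad set. Let $A$ be the set of literals reachable
within $V$ from pinned literals. If $A$ contained a complementary pair, there
would be a path from some pinned $a$ to the complement of some pinned $a'$.
Take such a path with no repeated literal. Either it gives a set of the third
kind, or its initial segment up to the first repeated variable gives one of the
fourth kind. So $A$ has no complementary pair.

By Lemma~\ref{lem:obs}, the clauses within $V$ have a solution. Modify it by
making all of $A$ true. It remains a solution, since $A$ is closed under
implication within $V$, and it now satisfies every pinning clause. As there is
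no clause within $U$, the formula $F_p$ is satisfiable.

The clauses listed in each bad set are distinct. By Lemma~\ref{lem:count}, and
by \eqref{eq:long} for the loop from $w_j$ to $\bar w_j$, the probabilities of
the bad sets add up to at most
\[
\Delta=\sum_{v\in U}e_v+113L_V^3\sigma_V+L_VJ+L_V^2\sqrt{J\sigma_V}.
\]
Lemmas~\ref{lem:V} and~\ref{lem:U} show that
$\Delta\le C_{\kappa,\eps}(\Xi+T)$. Each bad set is present with some
probability $q\le1/2$, and $1-q\ge e^{-2q}$. Decreasing events are positively
correlated under a product measure \cite{Har60}. So with probability at least
$e^{-2\Delta}$ no bad set is present.
\end{proof}

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:ms}]
The matrix $M$ is the tensor product of
$\frac12\left(\begin{smallmatrix}\alpha_1&\alpha_0\\
\alpha_2&\alpha_1\end{smallmatrix}\right)$
with the $n\times n$ matrix having zero diagonal and all other entries $1/n$.
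This gives $\rho$. Clearly $\sigma\le K^4/2n$, $d_u\le2K$ and $p^*\le K/2n$.
Let $u,v$ be strongly distinct. If their signs differ, then
$M_{uv}\ge1/(2Kn)$. If their signs agree, chains through the $n-2$ literals of
the other sign on the other variables give
\[
(MDM)_{uv}\ge\frac{n-2}{(4K+8)(2Kn)^2}.
\]
So $p$ is $\kappa$-mixing with $\kappa$ depending only on $K$, and
Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
We have $\rho(tw)=t\rho(w)$ and $\sigma(tw)=t^4\sigma(w)$, and every entry of
$tw$ is at most $\sigma(tw)^{1/4}$. If $\sigma(w)=o(\rho(w)^4)$, then at
$t=(1\pm\eps)/\rho(w)$ we have $\sigma(tw)\to0$, and $p=tw$ for large $n$.
Parts (a) and (b) of Theorem~\ref{thm:main} give the sharp threshold.

Otherwise $\rho(w)^4/\sigma(w)$ is bounded along a subsequence. There, take
$t=s\,\sigma(w)^{-1/4}$. For all $s$ below some positive constant, $p=tw$,
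$\rho(p)\le1/2$ and $\sigma(p)=s^4$. By parts (a) and (c), the probability of
UNSAT lies between two positive constant multiples of $s^4$. For a small fixed
$s$ it stays away from $0$ and $1$ at both $t$ and $2t$. Hence the threshold is
not sharp.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:kernel}]
We may set $W=0$ outside $\Omega_0^2$, since this only removes clauses, and we
extend $K$ by zero. Let $K^{(j)}$ be the iterated kernels of $K$. Define $W_m$
to equal $W$ at those pairs for which $\sum_{j\le m}K^{(j)}\ge1/m$ under all
four choices of signs, and to be zero elsewhere. It is symmetric, because
$K^{(j)}(\xi,\zeta)=K^{(j)}(\bar\zeta,\bar\xi)$. The kernels
$K_m(\xi,\zeta)=W_m(\bar\xi,\zeta)$ converge to $K$ in Hilbert--Schmidt norm.
The spectral radius is norm continuous on compact operators, so we can fix $m$
and $r>1$ such that $K_m$ has spectral radius greater than $r$.

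For $k\ge2$, $\tr K_m^k$ is the sum of the $k$th powers of the eigenvalues, so
$\limsup_k(\tr K_m^k)^{1/k}$ is the spectral radius. Fix $k\ge3$ with
$\tr K_m^k\ge1+r^{k-2}\|W\|_\infty^2$. Let $q\le p$ be the array defined by
$W_m$, and let $M_q$ be its branching matrix.

The variable $\tr M_q^k$ has mean $\tr K_m^k+O(1/n)$. For $j\le m$ and strongly
distinct $u,v$, the variable $2n(M^j)_{uv}$ has conditional mean
$K^{(j)}(\xi_u,\xi_v)+O(1/n)$ given $\xi_u,\xi_v$. Each of these variables
changes by $O(1/n)$ when one unconditioned type is changed. By the bounded
differences inequality and a union bound, with probability $1-\exp(-\Omega(n))$
the types satisfy
\[
\tr M_q^k\ge r^{k-2}\|W\|_\infty^2,\qquad
\sum_{j=1}^m(M^j)_{uv}\ge\frac1{4mn}\quad\text{whenever }q^*_{uv}>0 .
\]
Fix such types. The squared moduli of the eigenvalues of $M_q$ add up to at
most $\sum q_{uv}^2\le\|W\|_\infty^2$. So the first inequality gives
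$\rho(q)\ge r$. As $d_u\le2\|W\|_\infty$, the second gives
$\widehat p\ge\kappa_0q^*$ for a constant $\kappa_0\in(0,1]$.

Fix $t\in(0,1/2]$ with $(1-t)r>1$, and put $p'=(1-t)q+t\kappa_0q^*/4$. This
array is $(t\kappa_0/4)$-balanced, with $\rho(p')\ge(1-t)r$ and
$\sigma(p')=O(1/n)$. By \eqref{eq:dom} and Lemma~\ref{lem:compare}, the formula
is SAT with conditional probability at most $Z(p')$. By
Lemmas~\ref{lem:spectral} and~\ref{lem:xi}, $Z(p')=\exp(-\Omega(n))$.
\end{proof}

\end{document}
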